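# Learning Through Gradient Descent on Nonconvex Energies: A Sharp Threshold in Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors compute their output by running $T$ steps of gradient descent on a learned energy. Without contraction or norm constraints, the known bounds on their sample complexity grow linearly in $T$, as they must for general recurrent networks. We determine the dependence on $T$ for ReLU energies of fixed size, with all weights trainable and no convexity assumption. Let $\eta$ be the step size and $L$ the smoothness constant. Under the constraint $\eta L\le\kappa$, the worst-case pseudo-dimension is $\Theta(\log T)$ for every $\kappa<1$ and $\Theta(T)$ for every $\kappa>1$. For gradient flow it is bounded independently of the running time. The upper bounds follow from a non-oscillation theorem: below the threshold, gradient descent on a piecewise quadratic function changes piece a bounded number of times, and the bound depends on neither the coefficients nor the initial point.

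## 1 Introduction

An optimization algorithm can itself be part of a learned model. Energy-based predictors descend a trained energy at inference time (Domke, 2012; Belanger et al., 2017). Symmetric residual layers are gradient steps (Ruthotto & Haber, 2020). Meta-learning fits the initialization of gradient descent to a sample of tasks (Finn et al., 2017). In each case the number of steps can be increased without adding parameters, which leads to a basic question: *how many more samples does a longer run of gradient descent cost?*

One line of work counts arithmetic operations or activation patterns (Goldberg & Jerrum, 1995; Koiran & Sontag, 1998; Sharma, 2025). Another controls the sensitivity of the iteration to its parameters (Chen et al., 2020; Behboodi et al., 2022). Neither settles the question: (1) the counting bounds are linear in the number of steps and ignore the energy; (2) the sensitivity bounds need a non-expansive iteration, whereas gradient descent separates trajectories exponentially fast near a saddle; (3) neither covers nonconvex models run to equilibrium. To our knowledge, no distribution-free bound sublinear in the number of steps was known for nonconvex ReLU energies.

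We answer the question by showing that gradient descent visits few activation patterns. Convergence alone does not imply this, since a trajectory of finite length can cross a hyperplane infinitely often. We therefore subtract an explicit solution from the trajectory, magnify the remainder, and prove a Łojasiewicz inequality in the resulting moving coordinates.

**Contributions.**

- We prove that gradient descent with $\eta L\le\kappa<1$ on a piecewise quadratic function splits into boundedly many linear phases (Theorem 2.2). No convexity, spectral gap or non-degeneracy is assumed.
- We deduce a pseudo-dimension bound logarithmic in $T$ (Theorem 2.3). The logarithm is necessary, and every $\kappa>1$ allows linear growth (Theorem 2.4).
- We apply these results to equilibrium models, to learning the initialization and step size, and to counting linear regions (Section 3).

## 2 Main Results

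Section 2.1 defines the model. Section 2.2 states the result on trajectories, and Section 2.3 gives its statistical consequences.

### 2.1 Setup and Notations

**Definition 2.1.** A $C^1$ function $E:\mathbb R^d\to\mathbb R$ is *piecewise quadratic with $Q$ pieces* if $\mathbb R^d$ is the union of $Q$ polyhedra with nonempty interior, and on the $\sigma$-th polyhedron $E$ equals a polynomial $E_\sigma$ of degree at most two.

Our main example is the ReLU energy
$$E(x)=\tfrac12x^\top Px+v^\top x+\tfrac12\sum_{i=1}^m c_i\,(a_i^\top x-b_i)_+^2 ,\tag{1}$$
where $P$ is symmetric and the $c_i$ have arbitrary signs. It has at most $2^m$ pieces. Gradient descent on (1) is the weight-tied residual network
$$x_{t+1}=x_t-\eta\Big(Px_t+v+\sum_{i=1}^m c_ia_i(a_i^\top x_t-b_i)_+\Big).\tag{2}$$

An *energy model* has an input $z$ and a parameter $w\in\mathcal W\subseteq\mathbb R^p$. The coefficients of (1), the step size $\eta>0$ and the initial point $x_0$ are polynomials in $w$ of degree at most $q$. The output $h_w(z)$ is a polynomial in $(w,x_T)$ of degree at most $q$. The coefficients of all these polynomials may depend arbitrarily on $z$. The model is *$\kappa$-stable* if $\eta L\le\kappa$ for all $w$ and $z$, where $L$ is the Lipschitz constant of $\nabla E$.

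**Notations.** We write $\mathcal H_T=\{h_w:w\in\mathcal W\}$, $\operatorname{Pdim}$ for pseudo-dimension, and $\|\cdot\|$ for the Euclidean norm. Throughout, $q\ge1$ and $T\ge2$.

### 2.2 Non-Oscillation of Gradient Descent

**Theorem 2.2 (Non-oscillation).** *For all $d,Q$ and $\kappa\in(0,1)$ there is $N=N(d,Q,\kappa)$ with the following property. Let $E$ be piecewise quadratic on $\mathbb R^d$ with $Q$ pieces, and let $x_{t+1}=x_t-\eta\nabla E(x_t)$ with $\eta L\le\kappa$. Then $\{0,1,2,\dots\}$ can be partitioned into at most $N$ intervals, on each of which*
$$x_{t+1}=x_t-\eta\nabla E_\sigma(x_t)\quad\text{for a single }\sigma .$$
*In particular, the sign in $\{-,0,+\}$ of any affine function of $x_t$ changes at most $2dN$ times. Gradient flow has a corresponding partition of $[0,\infty)$ into at most $N(d,Q,1/2)$ intervals.*

The proof is in Appendix A. The trajectory may be unbounded, pass arbitrarily close to saddles, or converge to a point where many pieces meet. The statistical applications depend on $N$ being independent of the coefficients of $E$.

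### 2.3 Generalization Results

**Theorem 2.3 (Generalization).** *Every $\kappa$-stable energy model with $\kappa<1$ satisfies*
$$\operatorname{Pdim}(\mathcal H_T)\le C(d,m,\kappa)\,p\log(qT).$$
*Consequently, for any distribution of examples with binary labels, with probability at least $1-\delta$ over $n$ samples, the training and test errors of all classifiers $\mathbf 1\{h_w>0\}$ differ by at most*
$$C'(d,m,\kappa)\sqrt{\frac{p\log(qT)+\log(1/\delta)}{n}} .$$

Without a step size restriction, the usual counting argument gives $O(p(mT+\log q))$. The next theorem shows that both bounds have the right order in $T$.

**Theorem 2.4 (Sharpness).** *There are $\kappa$-stable energy models with $p=q=1$ such that:*

1. *for any given $\kappa\in(0,1)$, $d=m=2$ and $\operatorname{Pdim}(\mathcal H_T)=\Omega_\kappa(\log T)$;*
2. *for any given $\kappa>1$, $d=6$, $m=12$, the energy is strongly convex, and $\operatorname{Pdim}(\mathcal H_T)\ge T+1$.*

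The proofs are in Appendices B and C. The energy decreases at every step whenever $\eta L<2$, so the statistical threshold lies strictly inside the usual stability range.

**Remark 2.5.** Our proof of Theorem 2.2 is by contradiction and gives no explicit value of $N$. The results determine the dependence on $T$ for a fixed architecture. They do not determine the dependence on $d$ and $m$, and they leave the endpoint $\kappa=1$ open.

## 3 Applications

The proofs for this section are in Appendix D.

### 3.1 Equilibrium Models

Replace (2) by the flow $x'=-\nabla E(x)$. The running time may be one of the parameters, or it may be infinite. In the latter case the output is evaluated at $\lim x(t)$, and is set to zero if the limit does not exist.

**Theorem 3.1.** *The pseudo-dimension of this class is at most a constant depending only on $d,m,p,q$.*

**Comparison.** No bound on weights or running time is imposed, although the equilibrium can depend discontinuously on $w$. The statement fails for general neural differential equations, even linear ones: a planar rotation computes $\sin(wz)$, which has infinite VC dimension.

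### 3.2 Learning the Initialization and the Step Size

Let each task be a loss of the form (1) with $L\le L_0$. Squared hinge and Huber losses of linear predictors on a fixed number of examples are of this form. The cost of $w=(x_0,\eta)$ on a task is the first $t$ at which $\|\nabla E(x_t)\|$ falls below a fixed tolerance, truncated at $T$.

**Theorem 3.2.** *For $\eta\le\kappa/L_0$ with $\kappa<1$, these cost functions have pseudo-dimension $O_{d,m,\kappa}(\log T)$. Hence $O_{d,m,\kappa}\big(T^2\epsilon^{-2}\log(T/\delta)\big)$ tasks suffice to find, with probability $1-\delta$, a pair $(x_0,\eta)$ whose expected cost is within $\epsilon$ of optimal.*

**Comparison.** Gupta & Roughgarden (2017) obtained $\widetilde O(T^3/\epsilon^2)$ for the step size under a contraction assumption. Sharma (2025) obtained that rate for a much broader class of nonconvex losses. For losses (1) of fixed size, Theorem 3.2 removes a factor of $T$ up to logarithms.

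### 3.3 Linear Regions

**Theorem 3.3.** *If $\eta L\le\kappa<1$, then $\mathbb R^d$ splits into at most $T^{C(d,m,\kappa)}$ convex sets on which $x_0\mapsto x_T$ is affine.*

**Comparison.** A general weight-tied ReLU network of fixed width can have $2^T$ regions (Telgarsky, 2016). Stable gradient layers cannot produce this form of depth separation.

## 4 Related Works

**Optimization.** Bounding path length through a gradient inequality is due to Łojasiewicz (1984), and Kurdyka (1998) extended the method to definable functions. Liu et al. (2022) require the inequality only along the training trajectory and use the resulting length to bound generalization error. Lemma A.6 is an inequality of this trajectory-wise kind, proved for a rescaled remainder. Kurdyka et al. (2000) used rescaled energies to prove Thom's gradient conjecture, which concerns the limiting direction of a single analytic trajectory.

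**Generalization.** We pass from activation patterns to pseudo-dimension by the standard method of Warren (1968) and Goldberg & Jerrum (1995). Theorem 3.1 uses definability in the manner of Macintyre & Sontag (1993). The linear lower bound uses the familiar tent map, together with a gating device related to the simulation of asymmetric networks by symmetric ones (Šíma et al., 2000).

**Comparison with existing works on switching.** Çamlıbel et al. (2006) and Shen (2014) control the number of switches of continuous piecewise affine flows on bounded time intervals. Such bounds must depend on the horizon, since their systems include rotations. Finite identification of active sets is known for convex problems under non-degeneracy (Liang et al., 2014). Without that condition, Fadili et al. (2018) confine the active set between two extremes. None of these results bounds the number of changes uniformly over coefficients and time.

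## 5 Conclusion

For ReLU energies of fixed size, the statistical cost of $T$ gradient steps is logarithmic below step size $1/L$ and linear above it. In continuous time it does not grow at all. Explicit bounds on $N$, the endpoint $\eta L=1$, and smooth activations remain open.

## A Proof of Theorem 2.2

We first reduce the theorem to Proposition A.2, which says that a single eigenmode dominates the remainder over many time scales. Sections A.2–A.5 prove the proposition.

We use two standard facts. A nonzero exponential polynomial $\sum_iP_i(s)e^{\nu_is}$ with distinct real exponents has fewer real zeros than its *order* $\sum_i(1+\deg P_i)$. Also, $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996), so the functions in a definable family have a uniformly bounded number of monotone pieces (van den Dries, 1998).

The statement about signs follows from the partition, because on each interval an affine function of $x_t$ has order at most $d+1$. For the flow, let $\eta\to0$ and extract a subsequence along which the pieces are fixed and the rescaled breakpoints converge in $[0,\infty]$. It remains to prove the discrete partition.

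### A.1 Reduction to a dominant mode

Put $\vartheta=1-\kappa$ and $\varphi=\frac12\|x\|^2-\eta E$, so that $x_{t+1}=\nabla\varphi(x_t)$. We use only two properties:

- $\varphi$ is $\vartheta$-strongly convex and $\nabla\varphi$ is $\vartheta^{-1}$-Lipschitz.
- There are $Q$ quadratics $\varphi_\sigma$ with Hessians $\vartheta I\preceq M_\sigma\preceq\vartheta^{-1}I$ such that at every point some $\sigma$ is *active*, meaning $(\varphi,\nabla\varphi)=(\varphi_\sigma,\nabla\varphi_\sigma)$ there.

The Legendre transform preserves both properties and reverses trajectories.

Fix a piece, labelled $0$. Positive integers $T_1<T_2<\cdots$ with $T_{i+1}\ge4T_i$ are *markers* if:

- **(M1)** piece $0$ is active at $x_t$ for at least a fraction $1/Q$ of the times $t\in[T_i,2T_i)$;
- **(M2)** the trajectory does not solve $x_{t+1}=\nabla\varphi_0(x_t)$ throughout $[T_i,T_{i+1}]$.

Any subset of a set of markers is again a set of markers.

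**Lemma A.1.** *If the theorem fails, there are trajectories with arbitrarily many markers.*

*Proof.* Greedy selection gives arbitrarily many times such that no single piece describes the trajectory between consecutive ones. Bisect their convex hull, keep the half containing more of them, and record the discarded endpoint. Repeat with the retained times.

Let $t_0$ be a final survivor. Each recorded point is at a distance from $t_0$ between one half of the corresponding hull length and that length. At least half of the recorded points lie on one side of $t_0$. Keeping every third of these makes successive distances differ by a factor of at least four. Translate $t_0$ to zero, reverse time if necessary, and drop the last point. The pigeonhole principle gives a common piece in (M1) for a fraction $1/Q$ of the points. ∎

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M_0$, with orthonormal eigenvectors $e_j$. A *reference* is a solution $\ell$ of the piece-$0$ recurrence, extended to real times as an exponential polynomial. Set
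$$u_t=x_t-\ell(t),\qquad \xi_j(t)=\lambda_j^{-t}\langle e_j,u_t\rangle,\qquad \varepsilon_0=1/(10\sqrt d).$$
By changing the reference we can add an arbitrary constant to each $\xi_j$.

**Proposition A.2.** *For every $K$ there is $K'$, depending only on $K,d,Q,\vartheta$, with the following property. Given $K'$ markers and any reference, some interval $I$ contains $K$ of the markers, and either $u=0$ on $I$, or there are $j$ and $c\ne0$ such that for all integers $s\le t$ in $I$,*
$$\|u_t\|\le2\sqrt d\,|c|\lambda_j^t,\qquad|\xi_j(t)-c|\le\varepsilon_0|c|,\tag{3}$$
$$\lambda_h^s\,|\xi_h(s)-\xi_h(t)|\le\varepsilon_0|c|\lambda_j^s\qquad(h\le j).\tag{4}$$

*Proof of Theorem 2.2.* For $J\ge1$, call markers $\tau_1<\dots<\tau_k$ a *$J$-chain* if, for every $i<k$, the number $\delta_i=|\xi_J(\tau_i)-\xi_J(\tau_k)|$ is positive and
$$\lambda_h^{\tau_{i+1}}|\xi_h(\tau_{i+1})-\xi_h(\tau_k)|\le2\varepsilon_0\delta_i\lambda_J^{\tau_{i+1}}\qquad(h\le J).\tag{5}$$
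This does not depend on the reference. Any set of markers is a $0$-chain. We show that arbitrarily long $J$-chains give arbitrarily long $j$-chains for some $j>J$. Since $j\le d$, Lemma A.1 then proves the theorem.

Take a $J$-chain and a reference with $\xi_h(\tau_k)=0$ for $h\le J$. Apply the proposition, with $K\ge2$, to a consecutive part of the chain. The outcome $u=0$ is excluded by $\delta_i>0$, or by (M2) when $J=0$.

Suppose the outcome has $j\le J$, and take $\tau_i,\tau_{i+1}\in I$. By (3), (5) and $\lambda_J\le\lambda_j$,
$$(1-\varepsilon_0)|c|\le2\varepsilon_0\delta_i(\lambda_J/\lambda_j)^{\tau_{i+1}}\le2\varepsilon_0\delta_i(\lambda_J/\lambda_j)^{\tau_i}\le4\varepsilon_0\sqrt d\,|c|,$$
which is false. Hence $j>J$.

Now let $S_1$ be the whole chain. Given $S_i$, put $\theta_i=\min S_i$, and choose the reference so that also $\xi_h(\theta_i)=0$ for $h>J$. The proposition gives $j_i>J$, a constant $c_i$, and $S_{i+1}=S_i\cap I$. By (3), $\theta_i\notin S_{i+1}$. For a sufficiently long chain this can be repeated any prescribed number of times.

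Keep those $\theta_i$ for which $j_i$ takes its most frequent value $j$. All retained times after $\theta_i$ lie in $S_{i+1}$. Thus (3) shows that the new $\delta_i$ is at least $(1-\varepsilon_0)|c_i|$, and (4) gives (5). The retained times form a $j$-chain. ∎

### A.2 Windows and frames

Suppose Proposition A.2 fails for some $K$. Take a sequence of counterexamples whose numbers of markers tend to infinity. A *window* is a sequence of intervals, one for each counterexample, whose numbers of markers tend to infinity. To *shrink* a window is to pass to a subsequence, to subintervals and to subsets of the markers, while retaining this property.

All asymptotic notation refers to this sequence and is uniform over the window. We write $a\ll b$ for $a=o(b)$, and $\dot h=s\,dh/ds$. A quantity called constant in time may depend on the counterexample.

**(S)** *A function $h$ with boundedly many monotone pieces converges uniformly, after shrinking, to a constant in $[-\infty,\infty]$.*

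To see this, choose a monotone piece with many markers and divide these into many long groups. On one group, $\arctan h$ varies by $o(1)$.

By discarding markers at both ends, we may always assume that $s\to\infty$ on the window, and that previously established properties hold on $[s/10^4,10^4s]$ for each $s$ in it. A *frame* is a function $s^ke^{\nu s}$.

**Lemma A.3.** *Let $h$ be an exponential polynomial of bounded order. After shrinking, either $h=0$, or*
$$h=(1+o(1))\,c\,s^ke^{\nu s},\qquad \dot h/h=\nu s+k+o(1),$$
*where $c\ne0$, $\nu$ is one of the exponents, and $k\ge0$ is an integer smaller than the order.*

*Proof.* By (S), any two exponents are either *close*, meaning $|\nu-\nu'|s\to0$, or satisfy $|\nu-\nu'|s\to\infty$. Group close exponents and factor one $e^{\nu s}$ out of each group.

Rescale time so that the window ends at $1$. The remaining factor of a group solves a linear differential equation of some order $n$ whose lower coefficients are $o(1)$. Its fundamental solutions at zero are $s^k/k!+o(s^n)$ for $k<n$, and this estimate can be differentiated. Hence $h$ is a sum of boundedly many terms of the stated form.

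The ratio of two distinct frames arising here is monotone and varies by an unbounded factor. By (S), one term dominates. Relative to it, another term contributes at most a constant times $(1+|\nu-\nu'|s)$ times their ratio to the error in $\dot h/h$. This is bounded by a constant times the maximum of that ratio on $[s/2,2s]$, which is $o(1)$. ∎

Consider all averages of two numbers, each of which is zero or the logarithm of an eigenvalue of some $M_\sigma$. After shrinking, let $\mathcal N$ contain one representative of each class of close averages.

We use two constants depending only on $d$ and $\vartheta$. The first, $C_*>1+\log(1/\vartheta)$, is fixed in Lemma A.4. The second, a small $\varepsilon$ with $1/\varepsilon$ even, is fixed in Section A.5. A *gap* is an interval between consecutive points of $\mathcal N\cup\{\pm C_*\}$. The *listed frames* are:

- $s^ke^{\nu s}$ for $\nu\in\mathcal N$ and $k\in\{-\frac14,0,\frac14,\dots,(d+1)^2+1\}$;
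- $e^{\mu s}$ for the grid points $\mu$ dividing each gap into $1/\varepsilon$ equal parts, including its endpoints.

On the window, these frames are totally ordered by their logarithmic derivatives.

### A.3 An envelope for the remainder

**Lemma A.4.** *After shrinking, either $u=0$, or there are consecutive listed frames $B_-,B_+$ and a positive function $\rho$ such that:*

- *the logarithmic derivative of $\rho$ lies between those of $B_-$ and $B_+$;*
- *$\|u_t\|\le\rho(t)$, with equality at some time between any two consecutive markers.*

*Proof.* For any two ordered frames, call $t$ a *contact* if $u_t\ne0$ and, for all integers $s$ in the window,
$$\|u_s\|\le\|u_t\|\max\Big\{\frac{B_-(s)}{B_-(t)},\frac{B_+(s)}{B_+(t)}\Big\}.\tag{6}$$

We first find contacts for the extreme frames. Put $f(s)=\nabla\varphi(\ell(s))-\ell(s+1)$. The function $\|f\|^2$ is a continuous selection of finitely many exponential polynomials. By Lemma A.3, it is either zero or has logarithmic derivative bounded in terms of $\vartheta$. We also have
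$$u_{t+1}=\nabla\varphi(\ell(t)+u_t)-\nabla\varphi(\ell(t))+f(t),$$
and $\nabla\varphi$ is bi-Lipschitz. Thus $m_t=\|u_t\|+\|f(t)\|$ is comparable both to $m_{t+1}$ and to $\|u_t\|+\|u_{t+1}\|$. Unless $u=0$, one of any two consecutive times is therefore a contact for $(e^{-C_*s},e^{C_*s})$, provided $C_*$ is large enough.

Next suppose that contacts for $(B_-,B_+)$ interlace the markers, and let $B$ be an intermediate frame. On each block between successive chosen contacts, maximize $\|u_t\|/B(t)$. Each maximizer is a contact for $(B_-,B_+)$: inequality (6) holds inside its block by maximality, and extends outside through the endpoints.

Take the largest of these maxima, pass to the side containing more blocks, and repeat. This selects unboundedly many maximizers. Either half of them dominate all later values of $\|u\|/B$, or half dominate all earlier values, on the interval that they span. They are contacts for $(B_-,B)$ in the first case and for $(B,B_+)$ in the second. Thin the contacts and markers to restore interlacing.

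After finitely many repetitions the two frames are consecutive. Let $\rho(s)$ be the minimum over contacts $t$ of the right side of (6). ∎

The outcome $u=0$ contradicts the choice of counterexamples. We now choose a frame $A$ and a monotone function $R$ such that
$$y_t=u_t/A(t)\quad\text{satisfies}\quad\|y_t\|\le R(t),\qquad\|y_t\|\ge R(t)/4\ \text{ at contacts}.$$

If some shrinking gives $\rho=(1+o(1))cB$ for a listed frame $B$ and a constant $c$, take $A=B$ and $R=2c$. Otherwise, (S) and the monotonicity of $\rho/B$ give:

**(S′)** *For every listed $B$ and constant $c>0$, after shrinking either $cB\ll\rho$ or $cB\gg\rho$.*

In that event take $R=\rho/A$, with $A=e^{\mu s}$ chosen as follows.

- If one of $B_\pm$ is $e^{\nu s}$ with $\nu\in\mathcal N$, take $\mu=\nu$.
- Otherwise the pair lies in one half of a gap $[\nu,\nu']$, of length $\Gamma$ say. In the lower half, take $\mu=\nu$ if $B_-$ has a nonzero power of $s$, and otherwise take $\mu$ one grid step below the rate of $B_-$. In the upper half, make the mirror-image choice using $B_+$ and $\nu'$.

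This leaves three cases.

1. **Power case.** $A=s^ke^{\nu s}$ with $k\ne0$, and $R$ is constant.
2. **Slow case.** $A=e^{\mu s}$, $R$ is monotone, and $|\dot R/R|\le1/4$. Either $R$ is constant or (S′) holds.
3. **Fast case.** $A=e^{\mu s}$, (S′) holds, $\Gamma s\to\infty$, and $1/(4s)\le|R'/R|\le2\varepsilon\Gamma$. If $R$ increases, every rate in $\mathcal N$ above $\mu$ is at least $\mu+\Gamma/2$. If $R$ decreases, every rate below $\mu$ is at most $\mu-\Gamma/2$.

### A.4 A Łojasiewicz inequality in the moving frame

Define
$$K_s(y)=s\left[\frac{\|y\|^2}2-\frac{\varphi(\ell(s)+A(s)y)-A(s)\langle\ell(s+1),y\rangle}{A(s)A(s+1)}\right].$$
Direct differentiation gives
$$y_{t+1}=y_t-g_t/t,\qquad g_t=\nabla K_t(y_t).$$
In an orthonormal eigenbasis of $M_\sigma$, the $\sigma$-th piece of $K_s$ is
$$\sum_j\big(\tfrac12\alpha_jy_j^2-\beta_jy_j\big)+V_\sigma,$$
where
$$\alpha_j=s\Big(1-\frac{\lambda_j(M_\sigma)A(s)}{A(s+1)}\Big),\qquad\beta=\frac{s\,[\nabla\varphi_\sigma(\ell(s))-\ell(s+1)]}{A(s+1)}.$$
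Note that $\alpha_j=O(s)$, and that $\beta=0$ for piece $0$.

A *radius at time $s$* is any value $r=R(s')$ with $s'\in[s/10^3,10^3s]$. We classify three kinds of data as small or large, in the order given. Each datum has a unit $\varrho$.

- The curvatures $\alpha_j$ have unit $1$. A mode $(\sigma,j)$ is *stiff* if its curvature is large, and *soft* otherwise.
- The *offset* of a mode is $\beta_j/\alpha_j$ if it is stiff, and $\beta_j$ if it is soft. Offsets have unit $r$. A mode is *far* if its offset is large.
- The *level* of a piece is $U_\sigma=V_\sigma-\sum\beta_j^2/(2\alpha_j)$, summed over its stiff modes that are not far. Differences of levels have unit $r^2$.

**Lemma A.5.** *After shrinking, there is $\delta(s)=o(1)$ such that each datum $h$ has one of the following properties, on $[s/2,2s]$, for every $s$ and every radius at $s$:*
$$\text{small: }\ h=O(\varrho),\ \ |\dot h|\le\delta(s)\varrho;\qquad\quad\text{large: }\ |h|\gg\varrho,\ \ \dot h=o(h^2/\varrho).$$
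*Moreover:*

1. *In the power case, $h/\varrho$ converges uniformly for small data, and $\sum_t\delta(t)/t=o(1)$.*
2. *In the other cases, small data other than stiff offsets satisfy $|h|\le\delta\varrho$. In the fast case all small data are $o(\varrho)$.*
3. *In the slow case, $\delta\ge1/s$, large data other than stiff offsets satisfy $|h|\ge\varrho/\delta$, and $\sum_{s=2^i}\max_{[s/8,8s]}\sqrt\delta=o(1)$, summed over the window.*

*Proof.* In the power case the units are constant, and the data belong to fixed definable families. By (S), we may arrange that $\arctan(h/\varrho)$ converges with total variation $o(1)$. We may also arrange that the absolute value of its dotted derivative is monotone. That derivative has integral $o(1)$ against $ds/s$, so it is $o(1)$ once the end markers are discarded. This gives the classification and item 1.

In the other cases, $\alpha_j$ is a constant times $s$. It is therefore $o(1)$ or large, and $\dot\alpha_j=\alpha_j$.

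Call $a=|h|$ the *amplitude* of an offset, or of the dotted derivative of a stiff offset. Call $a=\sqrt{|h|}$ the amplitude of a level difference. By Lemma A.3 and the formulas above, each nonzero amplitude has the form
$$a=(1+o(1))\,c\,s^ke^{\omega s},\qquad\mu+\omega\in\mathcal N,$$
where $s^ke^{(\mu+\omega)s}$ is listed. Except for stiff offsets, these quantities $h$ contain an explicit factor $s$, so $k\ge1/2$.

By (S) or (S′), we obtain $a\ll R$ or $a\gg R$. The only possible exception is a stiff offset with $k=\omega=0$ when $R$ is constant. Such an offset may be comparable to $R$, and then it has $\dot h=o(h)$.

Each comparison remains valid between $a$ on $[s/2,2s]$ and any radius at $s$. This is immediate in the slow case. In the fast case, suppose $R$ increases; the other direction is symmetric.

- If $\omega\le0$, use the comparison at $10^4s$ when $a\gg R$, and at $s/10^4$ when $a\ll R$.
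- If $\omega\ge\Gamma/2$, use the opposite endpoints. The exponential change of $a$ then exceeds that of $R$, provided $\varepsilon$ is below an absolute constant.

We have $\dot h=O((1+|\omega|s)|h|)$. The factor $1+|\omega|s$ is absorbed by moving to $s/2$ or $2s$, which proves the derivative bounds.

Let $\delta$ be the sum of $1/s$ and of the finitely many normalized quantities that it is required to bound. Each is $o(1)$. In the slow case, each is bounded by a function that is $o(1)$ and changes monotonically at least as fast as $s^{\pm1/4}$. Indeed, either $|\omega|s\to\infty$, or $\omega=0$ and $k\ge1/2$, while $|\dot R/R|\le1/4$. The sum in item 3 is therefore dominated by geometric series. ∎

**Lemma A.6.** *After shrinking, there is a level $U$ such that $D_t=K_t(y_t)-U(t)$ satisfies*
$$|D_t|\le C(r^2+r\|g_t\|),\qquad D_{t+1}\le D_t-\frac{\|g_t\|^2}{4t}+\frac{C\delta r^2}{t}\tag{7}$$
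*for every radius $r$ at $t$ with $\|y_t\|,\|y_{t+1}\|\le3r$. In the slow and fast cases, also*
$$\pm D_t\le C\big(\|g_t\|^2/w_\pm+\delta r^2\big).\tag{8}$$
*Here $w_\pm$ is the minimum of $|\alpha_j|$ over stiff modes of sign $\pm$, of $|\beta_j|/r$ over far modes, and of $|U_\sigma-U_{\sigma'}|/r^2$ over large differences. In the fast case, $C$ depends only on $d$ and $\vartheta$.*

*Proof.* **One piece.** Fix $y$ with $\|y\|\le3r$. Write the $\sigma$-th piece of $K_s$ as $U_\sigma+\sum_j\chi_j$, and put $G_j=\alpha_jy_j-\beta_j$. Thus $\chi_j=G_j^2/(2\alpha_j)$ for a stiff mode that is not far, and $\chi_j=\frac12\alpha_jy_j^2-\beta_jy_j$ otherwise. Lemma A.5 gives:

| mode | $\chi_j$ | $\dot\chi_j$ | $\dot G_j$ |
|---|---|---|---|
| far | $O(r\lvert G_j\rvert)$ | $o(G_j^2)$ | $o(G_j^2/r)$ |
| stiff, not far | $O(r\lvert G_j\rvert)$ | $o(G_j^2)+O(\delta r^2)$ | $o(s\lvert G_j\rvert)+O(s\delta r)$ |
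| soft, not far | $O(r^2)$ | $O(\delta r^2)$ | $O(\delta r)$ |

For the first row, $G_j=-(1+o(1))\beta_j$ and $r|\dot\alpha_j|+|\dot\beta_j|=o(\beta_j^2/r)$. For the second row, with offset $h$,
$$\dot\chi_j=\frac{\dot\alpha_j}{2\alpha_j^2}G_j^2-G_j\dot h,\qquad\dot G_j=\frac{\dot\alpha_j}{\alpha_j}G_j-\alpha_j\dot h .$$

**One step.** Move from $(t,y_t)$ to $(t,y_{t+1})$ along a segment, and then to $(t+1,y_{t+1})$. Note that $\|g_t\|\le6tr$.

The function $K_t-t\|y\|^2/2$ is concave, and $\nabla K_t$ is $O(t)$-Lipschitz. Hence the first leg decreases $K$ by at least $\|g_t\|^2/(2t)$. Along that leg, $K$ varies by $O(r\|g_t\|)$ and its gradient is $O(\|g_t\|)$.

On the second leg, the time derivatives of $K$ and $\nabla K$ agree almost everywhere with those of an active piece. While $\|\nabla K\|=O(tr)$, the last column of the table gives $\|\partial_s\nabla K\|\le o(\|\nabla K\|)+O(\delta r)$. Gronwall's inequality therefore gives $\|\nabla K\|=O(\|g_t\|+\delta r)$ throughout. With $H=r^2+r\|g_t\|$, every active piece on the path satisfies $|K-U_\sigma|=O(H)$.

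Let $Z(s)$ be any function for which all differences $U_\sigma-Z$ are small or large. Suppose that $|K-Z|=O(H)$ somewhere on the path. As long as this bound persists, active pieces have $|U_\sigma-Z|=O(H)$. If such a difference is small, its dotted derivative is $O(\delta r^2)$. If it is large, then $\|g_t\|\gg r$ and its dotted derivative is $o(\|g_t\|^2)$. So on the second leg,
$$|\partial_s(K-Z)|\le\big(o(\|g_t\|^2)+O(\delta r^2)\big)/t=o(H).$$
The bound $O(H)$ therefore persists along the whole path, and the descent inequality in (7) holds for $K-Z$.

**Choice of the level.** Group together levels with small differences, and order one representative from each group. The midpoint $Z$ of two consecutive representatives has large differences with all levels.

Take $r=R(t)$. If $K-Z$ vanishes during a step, then $\|g_t\|\gg r$, so $K-Z$ strictly decreases over that step. Thus $K_t(y_t)$ never crosses a midpoint upward. After shrinking, it crosses no midpoint, and one representative $U$ is nearest to it throughout.

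For the active piece this gives $|D_t|\le|K_t(y_t)-U_\sigma|+O(r^2)=O(H)$, for every permitted radius. Both parts of (7) follow.

If the active piece has a far mode, or a level outside the group of $U$, then $\|g_t\|\ge c\,r\,w$ for one of the large quantities $w\ge w_\pm$. In that event (8) follows from (7). Otherwise, item 2 of Lemma A.5 gives $D_t=\sum_{j\text{ stiff}}G_j^2/(2\alpha_j)+O(\delta r^2)$, which also implies (8). ∎

**Lemma A.7.** *Suppose Lemma A.6 applies with one radius $r$ on $[t',t'']$, where $t''\le10^3t'$. Let $\delta$ and $\gamma_\pm=\min(1,w_\pm/t'')$ denote worst values on this interval, and set $\gamma_\pm=0$ in the power case. Then, for $t'<t<t''$,*
$$D_t\le Cr^2\Big[\frac{t\,e^{-c\gamma_+(t-t')}}{t-t'}+\delta\Big],\qquad-D_t\le Cr^2\Big[\frac{t\,e^{-c\gamma_-(t''-t)}}{t''-t}+\delta\Big].$$

*Proof.* Whenever $|D_s|$ exceeds a sufficiently large multiple of $r^2$, (7) gives $D_{s+1}\le D_s-cD_s^2/(tr^2)$. We also have $|D_s|=O(tr^2)$. Taking reciprocals shows that $D\le Ctr^2/(t-t')$ at the midpoint of $[t',t]$, and that $-D\le Ctr^2/(t''-t)$ at the midpoint of $[t,t'']$.

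By (7) and (8), the quantity $(D-C\delta r^2)_+$ contracts by a factor $1-c\gamma_+$ per forward step. Likewise, $(-D-C\delta r^2)_+$ contracts by $(1+c\gamma_-)^{-1}$ per backward step. The additive errors sum to $O(\delta r^2)$. ∎

### A.5 Proof of Proposition A.2

**The power case is impossible.** Lemma A.7 gives $D=O(R^2)$. Summing (7) yields $\sum_t\|g_t\|^2/t=O(R^2)$, and by shrinking we make this sum $o(R^2)$. Consequently, on every interval $[t,2t]$, the path $y$ has length $o(R)$, and $\|g_s\|=o(R)$ for all but a fraction $o(1)$ of the times.

Soft modes have $\alpha_j=k+o(1)$, so all curvatures are bounded away from zero. At a time with $\|g_s\|=o(R)$, an active piece has no far mode, and $y_s$ is within $o(R)$ of its critical point $(\beta_j/\alpha_j)_j$. After passing to a subsequence, these critical points divided by $R$ converge uniformly.

Thus $y_t/R$ stays within $o(1)$ of a fixed finite set. Its steps are $o(1)$, so it stays near one point of that set. By (M1), this point is the critical point of piece $0$, which is zero. This contradicts $\|y_t\|\ge R/4$ at contacts.

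**The fast case is impossible.** Assume that $R$ decreases. For increasing $R$, exchange left with right and $D$ with $-D$ in what follows.

Let $t_1$ be a contact. Let $F$ be the least amplitude on $[t_1/400,400t_1]$ of a large offset or large level difference, with $F=\infty$ if there is none. Then $F\gg R(s)$ for $s\in[t_1/2,2t_1]$.

Fix a large constant $\Lambda$, and require $\varepsilon\le1/(4\Lambda)$. We use the point-selection device familiar from blow-up arguments. Put
$$\Theta(a)=\Lambda\Big(\frac{\log a}{\Gamma}+\frac{t_1a}{F}\Big),$$
and let $t_*$ maximize $s+\Theta(\|y_s\|)$ over the integers in $[t_1/2,t_1]$. Set $r=\|y_{t_*}\|$. Then $R(t_1)\le r\le R(t_*)$, and the bound on $R'/R$ gives
$$t_1-t_*\le\Theta(r)-\Theta(R(t_1))\le2\varepsilon\Lambda(t_1-t_*)+o(t_1).$$
Hence $t_1-t_*=o(t_1)$.

Let $\tau=\lfloor\Lambda(1/\Gamma+t_1r/F)\rfloor$, which is $o(t_1)$. Since $\Theta(3r)\ge\Theta(r)+\tau$, maximality gives $\|y_s\|\le3r$ on $[t_*-\tau,t_1]$. For later times the same bound holds because $R$ decreases. So Lemma A.7 applies with radius $r$ on $[t_*-\tau,400t_1]$.

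Positive stiff curvatures are at least $c\Gamma t_1$. Therefore
$$\gamma_+\ge c\min\{\Gamma,F/(rt_1)\}\ge c'\Lambda/\tau,\qquad\gamma_-t_1\to\infty .$$
In particular, $D_{200t_1}\ge-o(r^2)$. Summing (7) gives, for $t_*\le t\le100t_1$ and some $\zeta=o(1)$,
$$\sum_{s=t}^{200t_1-1}\|y_{s+1}-y_s\|^2\le r^2\Big[\frac C\tau e^{-c\Lambda(t-t_*+\tau)/\tau}+\frac\zeta{t_1}\Big].$$

Apply Cauchy–Schwarz on successive blocks of $\tau$ steps as long as the first term is the larger, and then once on all the remaining steps. The length of $y$ on $[t_*,100t_1]$ is at most $r(Ce^{-c\Lambda/2}+o(1))$.

The constants do not depend on $\varepsilon$. We may thus choose $\Lambda$, and then $\varepsilon$, so that this length is below $r/2$. But $\|y_{t_*}\|=r$, whereas
$$\|y_{100t_1}\|\le100^{-1/4}R(t_1)<r/3 .$$
This is a contradiction.

**The slow case gives (3) and (4).** Here $w_\pm\ge c/\delta$, and $R$ changes by a bounded factor on dyadic intervals. Let $\delta^*(t)$ be the maximum of $\delta$ on $[t/8,8t]$. Lemma A.7 gives $|D_t|+|D_{2t}|\le C\delta^*(t)R(t)^2$. By (7) and Cauchy–Schwarz,
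$$\sum_{s=t}^{2t-1}\|g_s\|/s\le C\sqrt{\delta^*(t)}\,R(t).$$
Item 3 of Lemma A.5 shows that the length of $y$ over the whole window is $o(\max R)$.

Let the window begin and end at contacts. At one end, $\|y\|\ge\frac14\max R$. Hence $y_t=\bar y+o(\|\bar y\|)$ throughout, for some $\bar y\ne0$.

By (M1) and the length bound, at some time piece $0$ is active and $\|g_t\|=o(\|\bar y\|)$. Since $\beta=0$ for that piece, $\bar y_h=o(\|\bar y\|)$ for each of its stiff modes $h$. For its soft modes, $(\lambda_he^{-\mu})^t\to1$ uniformly.

Choose $j$ maximizing $|\bar y_j|$ in the basis $(e_h)$, and put $c=\bar y_j$. This mode is soft, so (3) holds eventually. The left side of (4), divided by $e^{\mu s}$, equals
$$\big|\langle e_h,y_s\rangle-(e^\mu/\lambda_h)^{t-s}\langle e_h,y_t\rangle\big| .$$
If $h$ is soft, this is $o(|c|)$ because $y$ is nearly constant. If $h\le j$ is stiff, then $\lambda_h>e^\mu$ and both terms are $o(|c|)$. So (4) also holds eventually, contrary to the choice of counterexamples. ∎

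## B Proof of Theorem 2.3

The *itinerary* of a run is the sequence $\big(\mathbf 1\{a_i^\top x_t>b_i\}\big)_{i\le m}$ for $0\le t<T$. By Theorem 2.2 it changes at most $N'=2dmN(d,2^m,\kappa)$ times. At most $(2^mT)^{N'+1}$ sequences have this property.

Fix inputs $z_1,\dots,z_n$ and thresholds $o_1,\dots,o_n$, with $n\ge p$. For each input and each such sequence, run (2) formally, with the activations prescribed by the sequence. The formal pre-activations and the formal output minus $o_i$ are polynomials in $w$ of degree $\Delta=O(q^2T)$. Their total number is
$$S\le n(mT+1)(2^mT)^{N'+1}.$$
For $w\in\mathcal W$, their signs determine the true itinerary on each input, since it is the unique self-consistent one. They therefore determine all the signs of $h_w(z_i)-o_i$.

By Warren's theorem, in the form of Goldberg & Jerrum (1995), $S\ge p$ polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta S/p)^p$ sign vectors. Shattering thus requires
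$$2^n\le\big(Cq^2T^{N'+3}\,n/p\big)^p,$$
which gives $n\le C(d,m,\kappa)\,p\log(qT)$. The generalization bound is the standard uniform convergence theorem for VC classes (Anthony & Bartlett, 1999). Using all $2^{mT}$ itineraries gives the unrestricted bound quoted after the theorem. ∎

## C Proof of Theorem 2.4

**Part 1.** Take $\eta=1$ and $E(x)=\sum_{i=1}^2\big(-x_i+\frac\kappa2(x_i)_+^2\big)$, so that $L=\kappa$. A coordinate started at $-u\in[-T,0]$ increases by one per step until it is nonnegative. After that, its distance to $1/\kappa$ contracts by $1-\kappa$ per step. At time $T$ this distance is $(1-\kappa)^TG(u)$, where
$$G(u)=(1/\kappa+u-\lceil u\rceil)(1-\kappa)^{-\lceil u\rceil}.$$

The function $G$ is positive and continuous, and $G(u+\frac12)/G(u)$ has period one. Its values at $0$ and $\frac12$ satisfy
$$\frac{1/\kappa-1/2}{1/\kappa-1}>\frac{1/\kappa}{1/\kappa-1/2}.$$
Choose $b$ strictly between them. Start at $x_0=(-wz,-wz-\frac12)$, and output $(1/\kappa-x_{T,2})-b(1/\kappa-x_{T,1})$. There is $\omega=\omega(\kappa)>0$ such that, for $0\le wz\le T-1$, the output is positive when $wz$ is within $\omega$ of $\mathbb Z$, and negative when it is within $\omega$ of $\mathbb Z+\frac12$.

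Fix an even integer $B$ with $1/(B-1)<2\omega$, and suppose $B^n\le T-1$. For bits $\epsilon_i$, put $w=\frac12\sum_{i\le n}\epsilon_iB^{-i}$. Then $wB^i$ is within $\omega$ of $\mathbb Z+\epsilon_i/2$. So the inputs $B,\dots,B^n$ are shattered.

**Part 2.** Let $A$ be a $3\times3$ matrix with rows $A_i$. For $x,y\in\mathbb R^3$, set
$$\psi(x,y)=\frac14\sum_{i=1}^3\Big[(A_ix+y_i-\mathbf 1^\top y)_+^2-(A_ix-y_i-\mathbf 1^\top y)_+^2\Big],$$
and $\Psi(x,y)=\psi(x,y)+\psi(y,x)$. For $\xi\ge0$, differentiation gives
$$\nabla\Psi(\xi,0)=(0,(A\xi)_+),\qquad\nabla\Psi(0,\xi)=((A\xi)_+,0).$$
Indeed, at $(\xi,0)$ every ReLU argument of $\psi(y,x)$ is nonpositive, and in $\psi(x,y)$ only the contributions of $\pm y_i$ fail to cancel.

Take $\eta=1$ and $E=\frac12\|(x,y)\|^2-\epsilon\Psi$. For small $\epsilon>0$, this energy is strongly convex and has $L\le\kappa$. By homogeneity, gradient descent from $(\xi_0,0)$ holds $\epsilon^t\xi_t$ in alternating blocks, where $\xi_{t+1}=(A\xi_t)_+$.

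Write $\upsilon=\xi^{(1)}-\xi^{(2)}$, and choose $A\xi=(2\upsilon,\ 4\upsilon-2\xi^{(3)},\ \xi^{(3)})$ and $\xi_0=(wz,0,1)$. Then $\upsilon$ follows the tent map $g(\upsilon)=\min(2\upsilon,2-2\upsilon)$. Output the sum of $\upsilon-\xi^{(3)}/2$ over both blocks.

For $w\in[0,1]$ and $z=2^{-i}$ with $0\le i\le T$, the output is $\epsilon^T\big(g^{T-i}(w)-\frac12\big)$. Both branches of $g$ map onto $[0,1]$, so every sign pattern occurs. ∎

## D Proofs for Section 3

**Proof of Theorem 3.1.** An input affects the model only through a bounded number of polynomial coefficients, which we treat as real variables. By Theorem 2.2, a trajectory is a concatenation of at most $N$ flows of quadratic functions. After an orthogonal diagonalization, each of these flows has an explicit formula in real exponentials.

Quantify existentially over the pieces, the breakpoints, the diagonalizations and the intermediate states. Require $\nabla E=\nabla E_\sigma$ along each segment. By uniqueness for the flow, this defines the relation $x(t)=y$ by one formula of $\mathbb R_{\exp}$. The limit as $t\to\infty$ is then definable as well.

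Hence the sets $\{(z,o):h_w(z)>o\}$ are pulled back from one definable family that depends only on $d,m,p,q$. Every definable family in an o-minimal structure has finite VC dimension (Laskowski, 1992). ∎

**Proof of Theorem 3.2.** Repeat Appendix B with $p=d+1$. For each itinerary and each $t<T$, add the polynomial obtained by subtracting the squared tolerance from the squared norm of the formal gradient. The signs now determine the cost, and the number and degrees of the polynomials remain polynomial in $T$. The sample bound follows from uniform convergence for $[0,T]$-valued classes of bounded pseudo-dimension. ∎

**Proof of Theorem 3.3.** For fixed weights, the initial points with a given itinerary are defined by affine inequalities, and $x_T$ is affine on that set. By Appendix B, at most $(2^mT)^{N'+1}$ itineraries occur. ∎
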